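\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newcommand{\n}{\tilde{n}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}

\begin{document}

\title{\Large A Tight Upper Bound on Envy-Free Makespan Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study envy-free mechanisms, with payments, for scheduling indivisible jobs on $m$ unrelated machines. Fiat and Levavi claimed that every such mechanism exceeds the minimum makespan by a factor of $\Omega(\log m)$ in the worst case. We show that this claim is false, so its proof can be neither simplified nor repaired. Specifically, we give a polynomial-time envy-free mechanism with approximation ratio $O(\log m/\log\log m)$. This matches the lower bound of Cohen, Feldman, Fiat, Kaplan and Olonetsky, of which we include a short proof. The best possible ratio is therefore $\Theta(\log m/\log\log m)$.
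\end{abstract}

\section{Introduction}

Suppose that a manager must hand out a list of tasks to workers with different skills, and that each task has to be done by a single person. She wants the last task finished early. She also wants to set wages so that nobody would rather have a colleague's tasks together with that colleague's wage. This paper determines, up to a constant factor, how much delay the second requirement can cause.

The mathematical study of fair division goes back to work on cake cutting \cite{steinhaus}, and the requirement above is known as {\it envy-freeness} \cite{foley}. For indivisible jobs it cannot always be met without money, as one job and two workers already show. One therefore looks for a {\it mechanism}, which chooses both an allocation and payments. We judge a mechanism by its {\it makespan}, the largest load on any of the $m$ machines, relative to the smallest makespan of any allocation.

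Hartline et al.\ \cite{himsz} showed that the best ratio achievable by an envy-free mechanism lies between $2-1/m$ and $(m+1)/2$. Cohen et al.\ \cite{cffko} narrowed this range to $\Omega(\log m/\log\log m)$ and $O(\log m)$. Fiat and Levavi \cite{fl} then announced a lower bound of $\Omega(\log m)$. More recently, Feldman et al.\ \cite[footnote 1]{fgnp} reported an unresolved bug in that result, and listed the bounds of \cite{cffko} as the best known.

We prove that the $\Omega(\log m)$ bound itself fails. Our main result is a polynomial-time envy-free mechanism with ratio $O(\log m/\log\log m)$, which closes the gap from above. We also give a short version of the matching lower bound of \cite{cffko}, and show that the instance proposed in \cite{fl} has an envy-free allocation of optimal makespan.

Our starting point is the algorithm of \cite{cffko}. It treats the bundles of a good schedule as single jobs, gives each machine at most one of them per phase, and passes rejected jobs to the next phase. Its phases become our {\it levels}. The new ingredient is a reward that couples all the levels, so that each contributes only $O(1/\log\log m)$ to the approximation ratio. Harmonic rewards have been used before in fair division, for example in \cite{msst}. Lemma~\ref{lem:subst} is a case of the classical substitutes property of assignments and flows \cite{shapley,gp}, and our way of keeping rejected offers available follows the offer processes of \cite{kc,hm}.

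\section{Preliminaries}

There are $n$ indivisible jobs and $m\geq2$ machines. The {\it cost matrix} has entries $c_{i,j}\in[0,\infty]$, the cost of job $j$ on machine $i$, and each job has finite cost on some machine. For a set $S$ of jobs, write $c_i(S)=\sum_{j\in S}c_{i,j}$. An {\it allocation} is a partition $A=(A_1,\dots,A_m)$ of all the jobs into possibly empty {\it bundles}. The {\it load} of machine $i$ is $c_i(A_i)$, and the {\it makespan} is the largest load. We write $H_k=1+1/2+\dots+1/k$, with $H_0=0$, and $\log$ for $\log_2$.

For rational costs, Lenstra et al.\ \cite{lst} compute in polynomial time an allocation whose makespan is at most twice the minimum. We need this only to bound the running time of our mechanism.

A {\it mechanism} maps each cost matrix to an allocation $A$ and payments $p\in\mathbb R^m$. It is {\it envy-free} if its output always satisfies
$$
p_i-c_i(A_i)\geq p_k-c_i(A_k)\qquad\mbox{for all machines $i,k$.}
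$$
An allocation is {\it EF-implementable} if such payments exist. It is {\it locally efficient} if, for every permutation $\pi$ of the machines,
$$
\sum_{i=1}^m c_i(A_i)\leq\sum_{i=1}^m c_i(A_{\pi(i)}).
$$
The following known characterization \cite{aragones,himsz} lets us set payments aside. We recall its standard proof.

\begin{theorem}\label{thm:char}
An allocation of finite makespan is EF-implementable exactly when it is locally efficient.
\end{theorem}

\begin{proof}
Summing the envy-freeness inequalities with $k=\pi(i)$ gives local efficiency. Conversely, draw an arc $i\to k$ of length $c_i(A_k)-c_k(A_k)$ whenever this is finite. By local efficiency no cycle has negative length. Let $u_k$ be the least length of a possibly empty path ending at $k$. Then $u_k\leq u_i+c_i(A_k)-c_k(A_k)$, so the payments $p_k=u_k+c_k(A_k)$ are envy-free.
\end{proof}

\section{Main Result: Upper Bound on Envy-Free Makespan Approximation}

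We turn any allocation of finite makespan $M$ into a locally efficient one, losing a factor of $O(\log m/\log\log m)$.

If $M=0$, the allocation is already locally efficient. Otherwise, scale the costs so that $M=1$, and merge the bundle of machine $j$ into a single job, also called $j$. An empty bundle becomes a job of cost zero. Undoing the merge preserves loads and local efficiency, so we may assume that
$$
n=m\qquad\mbox{and}\qquad c_{j,j}\leq1\quad\mbox{for all }j.
$$
Set
$$
K=\lceil\log_{3/2}m\rceil\geq2,\qquad\varepsilon=\frac1{H_K-1}.
$$

A {\it copy} of job $j$ is a pair $(j,r)$, where the positive integer $r$ is its {\it level}. It costs $c_{i,j}$ on machine $i$. For a finite set $S$ of copies, let $d_q(S)$ be the number of its members of level at least $q$, and define the {\it reward}
$$
b(S)=\varepsilon\sum_{q\geq1}H_{d_q(S)}.
$$
The reward does not depend on which machine holds $S$. Adding a copy of level $r$ to $S$ increases it by
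\begin{equation}\label{eq:marginal}
\varepsilon\sum_{q=1}^r\frac1{d_q(S)+1}.
\end{equation}

A {\it placement} of a finite set $E$ of copies is a tuple $X=(X_1,\dots,X_m)$ of disjoint subsets of $E$ such that each $X_i$ has finite cost on machine $i$ and contains at most one copy of each level. Copies may be left unused. Different copies of one job count as separate objects, so a placement may use several of them, even on the same machine. A placement of $E$ is {\it optimal} if it maximizes the {\it value}
$$
V(X)=\sum_{i=1}^m\bigl(b(X_i)-c_i(X_i)\bigr).
$$

\begin{lemma}\label{lem:subst}
Let $X$ be an optimal placement of $E$, and let $e\notin E$ be a copy. Some optimal placement of $E\cup\{e\}$ uses no copy of $E$ that $X$ leaves unused.
\end{lemma}

\begin{proof}
We represent placements as circulations. Let $R$ be the highest level in $E\cup\{e\}$. Take a root $s$, a node for each copy, and nodes $w_{i,q}$ and $v_{i,q}$ for each machine $i$ and $1\leq q\leq R$. Put $v_{i,0}=s$. The arcs all have capacity $1$ and are as follows:
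\begin{enumerate}
\item an arc of profit $0$ from $s$ to each copy;
\item an arc of profit $-c_{i,j}$ from copy $(j,r)$ to $w_{i,r}$, whenever $c_{i,j}<\infty$;
\item an arc of profit $0$ from $w_{i,q}$ to $v_{i,q}$;
\item parallel arcs of profits $\varepsilon,\varepsilon/2,\dots,\varepsilon/R$ from $v_{i,q}$ to $v_{i,q-1}$.
\end{enumerate}
An integral circulation determines a placement $Y$ through the arcs of the second kind, and sends $d_q(Y_i)$ units from $v_{i,q}$ to $v_{i,q-1}$. Its profit is thus at most $V(Y)$. Conversely, every placement $Y$ gives a circulation of profit exactly $V(Y)$, by using the most profitable parallel arcs.

Let $f$ and $g$ be the circulations given by $X$ and by an optimal placement of $E\cup\{e\}$. Decompose $g-f$ into arc-disjoint simple cycles, traversing an arc backwards where $g-f=-1$. Adding any one of these cycles to $f$ gives a feasible integral circulation. Since $X$ is optimal for $E$, a cycle that avoids $e$ has profit at most $0$.

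Since $f$ does not use $e$, a cycle can enter $e$ only along the arc $s\to e$. Hence at most one cycle visits $e$. Add that cycle, if it exists, to $f$. The result has profit at least that of $g$, so its placement is optimal. The added cycle is simple and leaves $s$ only along $s\to e$, so it brings no other copy into use.
\end{proof}

Our algorithm starts with one copy of each job, at level $K$. As long as the optimal placement omits some job, it offers a new copy of that job one level higher. We show that this stops by level $2K$, and that the resulting loads are at most $2K\varepsilon$.

\begin{theorem}\label{thm:main}
Let $m\geq2$ and $K=\lceil\log_{3/2}m\rceil$. If some allocation has finite makespan $M$, then some locally efficient allocation has makespan at most
$$
\frac{2K}{H_K-1}\,M.
$$
\end{theorem}

The proof needs a bound on the levels. For integers $\ell_1,\dots,\ell_m\geq K$, let
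$$
E(\ell)=\{(j,r):1\leq j\leq m,\ K\leq r\leq\ell_j\},
$$
and call $(j,\ell_j)$ the {\it top copy} of $j$. Say that $\ell$ is {\it good} if some optimal placement of $E(\ell)$ uses only top copies, though not necessarily all of them.

\begin{lemma}\label{lem:levels}
If $\ell$ is good, then $\ell_j\leq2K$ for every $j$.
\end{lemma}

\begin{proof}
Let $X$ be an optimal placement of $E(\ell)$ that uses only top copies. Fix $r\geq K$ and a job $j$ with $\ell_j>r$. We claim that $X_j$ contains a copy of level $r$, or at least two copies of level greater than $r$.

Suppose not. Then the unused copy $(j,r)$ can be added to $X_j$. Moreover, $X_j$ has at most one copy of each level below $r$, so $d_q(X_j)\leq r-q+1$ for $q\leq r$. By \eqref{eq:marginal}, the addition increases the reward by at least
$$
\varepsilon\sum_{q=1}^r\frac1{r-q+2}=\varepsilon(H_{r+1}-1)>1\geq c_{j,j}.
$$
This contradicts optimality and proves the claim.

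Let $N_r$ be the number of jobs with $\ell_j\geq r$. The claim applies to $N_{r+1}$ distinct machines. Since $X$ uses only top copies, it uses at most $N_r-N_{r+1}$ copies of level $r$ and at most $N_{r+1}$ copies of higher level. Therefore
$$
N_{r+1}\leq(N_r-N_{r+1})+\tfrac12N_{r+1},
$$
that is, $N_{r+1}\leq\frac23N_r$. As $N_K=m$, we get $N_{2K+1}\leq(2/3)^{K+1}m<1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The vector $(K,\dots,K)$ is good, and by Lemma~\ref{lem:levels} there are only finitely many good vectors. Choose a good $\ell$ with the largest sum of coordinates, and an optimal placement $X$ of $E(\ell)$ that uses only top copies. If some top copy $(j,\ell_j)$ were unused, Lemma~\ref{lem:subst} with $e=(j,\ell_j+1)$ would show that increasing $\ell_j$ by one gives another good vector. Hence $X$ uses exactly one copy of every job, and so defines an allocation.

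Permuting the sets $X_i$ among the machines leaves the total reward unchanged. Since $X$ is optimal, no such permutation lowers the total cost. Thus the allocation is locally efficient.

Finally, removing a copy $(j,r)$ from $X_i$ cannot increase the value, so \eqref{eq:marginal} gives $c_{i,j}\leq\varepsilon\sum_{q=1}^r1/d_q(X_i)$. Sum this over $X_i$. Each index $q$ occurs for exactly $d_q(X_i)$ copies, and no level exceeds $2K$. Hence
$$
c_i(X_i)\leq\varepsilon\sum_{q:\,d_q(X_i)>0}\frac{d_q(X_i)}{d_q(X_i)}\leq2K\varepsilon,
$$
which is the stated bound for $M=1$.
\end{proof}

\begin{cor}\label{cor:mech}
There is an envy-free mechanism with approximation ratio $O(\log m/\log\log m)$. It runs in polynomial time when the finite costs are rational. In particular, the $\Omega(\log m)$ lower bound claimed in \cite{fl} is false.
\end{cor}

\begin{proof}
Since $H_K\geq\ln K$, the ratio follows from Theorems~\ref{thm:char} and~\ref{thm:main}.

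For the running time, begin with the $2$-approximate allocation of \cite{lst} and with $\ell=(K,\dots,K)$. Compute an optimal placement of the $m$ top copies alone. This is a minimum-cost circulation problem in the network of Lemma~\ref{lem:subst}. Because $\ell$ is good, the placement is also optimal for $E(\ell)$. If it omits a job $j$, increase $\ell_j$ by one and repeat. By Lemma~\ref{lem:subst} the vector stays good, so by Lemma~\ref{lem:levels} there are at most $mK$ increases. The final placement uses every top copy, and the last two paragraphs of the proof of Theorem~\ref{thm:main} apply to it. The payments are found by shortest paths, as in Theorem~\ref{thm:char}.
\end{proof}

\section{Lower Bounds on Envy-Free Makespan Approximation}

Corollary~\ref{cor:mech} is tight up to a constant factor. This lower bound, and the construction and cyclic shift behind it, are due to Cohen et al.\ \cite{cffko}. We adjust their costs slightly so that there is no need to count the jobs on each machine.

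\begin{theorem}[\cite{cffko}]
Every envy-free mechanism has approximation ratio $\Omega(\log m/\log\log m)$.
\end{theorem}

\begin{proof}
Let $m\geq3$, $l=\lceil\log\ln m\rceil$ and $n=m-l-1$. Number the machines $-l,\dots,n$ and the jobs $1,\dots,n$, and set
$$
c_{i,j}=\begin{cases}
2^{-i}&\mbox{if }i\leq0,\\
1+i/j&\mbox{if }1\leq i\leq j,\\
\infty&\mbox{if }i>j.
\end{cases}
$$
Giving job $j$ to machine $j$ yields makespan $2$. It therefore suffices to show that the makespan $T$ of any locally efficient allocation is at least $H_n/(2l)$. Since $2^l\geq\ln m\geq H_n/2$, we may assume that $T<2^l$. Then machine $-l$ is empty.

Move the bundle of each machine $i>-l$ to machine $i-1$, and the empty bundle of machine $-l$ to machine $n$. A job $j$ on a machine $i\geq1$ becomes cheaper by $1/j$. A job $j$ on one of the $l$ machines with $-l<i\leq0$ becomes more expensive by $c_{i,j}\leq2c_{i,j}-1/j$. The total change in cost is thus at most $2lT-H_n$, and local efficiency makes it nonnegative.
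\end{proof}

It remains to explain what goes wrong in \cite{fl}. That paper takes $\log\n=2^l$ for an integer $l\geq1$, with $n=\n/\log\n+1$ jobs and $n+l$ machines. Its costs are
$$
c_{i,j}=\begin{cases}
\infty&\mbox{if }i<j,\\
1-(i-j)\delta_j&\mbox{if }j\leq i\leq n,\\
2^{i-n}&\mbox{if }i>n,
\end{cases}
\qquad\mbox{where }\delta_j=\frac{\log\n}{2(\n-j+1)}.
$$
Theorem~3 of \cite{fl} asserts that every locally efficient allocation has makespan at least $\log\n$. Its proof moves the bundles on machines $1,\dots,n-1$ forward by one machine, and estimates the saving to be of order $\log^2\n$. However, $\n-j+1\geq\n/2$ gives $\delta_j\leq1/(n-1)$, so the saving is at most $\sum_{j<n}\delta_j\leq1$. The same estimate refutes the assertion directly.

\begin{prop}
In the instance of \cite{fl}, giving job $j$ to machine $j$ for every $j$ is locally efficient and has makespan $1$.
\end{prop}

\begin{proof}
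The makespan is $1$ because $c_{j,j}=1$. A permutation of the bundles with finite total cost sends the jobs to distinct machines $\sigma(j)\geq j$. Let $D$ be the set of jobs with $\sigma(j)>n$, and let $F$ be the set of machines among $1,\dots,n$ left empty, so that $|F|=|D|$. The cost of the jobs in $D$ rises by at least $|D|$. The cost of the other jobs falls by
$$
\sum_{j\notin D}(\sigma(j)-j)\delta_j\leq\frac1{n-1}\sum_{j\notin D}(\sigma(j)-j)
=\frac1{n-1}\Bigl(\sum_{j\in D}j-\sum_{i\in F}i\Bigr)\leq|D|.
$$
Hence the total cost does not decrease.
\end{proof}

\end{document}
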